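# Layer-Wise Aggregation Doubles the Angle: Tight Byzantine Tolerance for Aligned Clients and Many Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses for Federated Learning (FL) often filter client updates one layer or one coordinate at a time, sometimes after Top-$k$ sparsification. We determine how many Byzantine clients this design can tolerate. Suppose each of the $n-f$ benign clients steps within an angle $\varphi<90^\circ$ of the direction to a common target, and benign update norms differ by a factor of at most $\rho$. Normalizing whole updates then tolerates $f/(n-f)<\cos\varphi$ for every $\rho$. We study servers that see only the multiset of updates in each layer and are otherwise unrestricted.

For models with sufficiently many layers, there is a phase transition at $45^\circ$. Below it, the worst-case tolerance over $\rho$ is $\cos2\varphi$, up to one client and an arbitrarily small slack. Above it, servers whose number of rounds is subexponential in the number of layers have tolerance $\rho^{-\alpha^*(\varphi)+o(1)}$, for an explicit exponent $\alpha^*$. With $\rho$ polynomial in $n$, one attacker then defeats every such server, however long it runs. A simple rule, Layer-wise Power Aggregation (LPA), attains both the threshold and the exponent. The lower bounds hold for every $k$, so Top-$k$ improves neither. They use general update maps. For memoryless sign-symmetric rules and $k$ above a constant, they also hold with strongly convex quadratic losses.

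## 1. Introduction

In FL, a server trains a model by repeatedly combining updates computed by $n$ clients. If $f$ clients are Byzantine, averaging must be replaced by a robust aggregation rule [2]. Such rules differ in granularity. Model-wise rules judge each update as a whole. Coordinate-wise rules, including the median, the trimmed mean and sign voting, treat each parameter separately [3, 4].

Xu, Zhang and Hu [1] proposed an intermediate design called LASA. It applies Top-$k$ sparsification to each update and then filters each layer by magnitude and direction. They argue that both choices improve robustness, particularly on non-IID data. Their analysis bounds the error of this one rule under norm bounds on the updates. It leaves open what layer-wise aggregation can achieve at best, and whether sparsification moves that limit.

Standard theory does not answer these questions. Under bounded gradient dissimilarity, the coordinate-wise trimmed mean is already order-optimal when $f/n$ is bounded away from $1/2$ [6, 7], so granularity appears to be free. However, dissimilarity merges disagreement in direction with disagreement in magnitude. We separate the two into an angle $\varphi$ and a norm ratio $\rho$. The tolerable ratio $f/(n-f)$ then depends sharply on granularity:

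| Server | $\varphi<45^\circ$, worst case over $\rho$ | $\varphi>45^\circ$, as $\rho\to\infty$ |
|---|---|---|
| Model-wise normalization (elementary) | at least $\cos\varphi$ | at least $\cos\varphi$ |
| Best layer-wise server, many layers | $\cos2\varphi$ | $\rho^{-\alpha^*(\varphi)+o(1)}$, for subexponentially many rounds |

The cause is a loss of context. An entry that is negligible for one client can be as large as the main signal of another, and a single layer does not show which case holds. A malicious client cancels the signal of the largest benign clients. Their negligible entries cancel the signal of the next largest, and the cancellation continues through the federation.

The contributions are as follows.

- **An algorithm.** Given a bound on the initial distance, LPA converges linearly if $f/(n-f)<\cos2\varphi$. For $\varphi\ge45^\circ$ and any $\alpha\in(\alpha^*(\varphi),1]$, it tolerates a ratio of order $\rho^{-\alpha}$ (Theorem 1).
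- **Matching lower bounds.** With many layers, no layer-wise server improves the threshold, and none improves the exponent in subexponentially many rounds. This covers all memory, randomization and sparsification levels, against update maps that need not be gradients (Theorems 2 and 3). Quadratic losses suffice against memoryless sign-symmetric rules (Corollary 1).
- **Failure with two layers.** Without sparsification and with unrestricted $\rho$, one attacker defeats every layer-wise server on any model with at least two layers once $\cos^2\varphi<1/3$. In the plane this happens for every $\varphi>45^\circ$, with fixed convex losses (Theorem 4).

## 2. Related Works

**Attacks and lower bounds.** Xie et al. [10] reverse the descent direction of the coordinate-wise median. Choudhary et al. [11] attack spectral filters that process updates in chunks. Beznosikov et al. [13] show that averaging Top-$k$ gradients can diverge. These results concern particular rules. Karimireddy et al. [12] prove a lower bound for methods that cannot link a client's messages across rounds. We study the inability to link them across layers.

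The closest tight result is due to Allouah et al. [7]. Under $(G,B)$-gradient dissimilarity, no algorithm tolerates $f/n\ge1/(2+B^2)$, and robust gradient descent matches this order; see also [8]. That bound applies equally to all granularities. In our setting $B^2$ can be of order $\rho$, so this theory certifies only a tolerance of order $1/\rho$.

**Existing defense methods.** García-Márquez et al. [5] show that applying a rule layer by layer preserves the angular resilience of [2] when benign inputs are IID. Liu et al. [9] give sufficient conditions for the trimmed mean under redundancy. The ingredients of LPA have appeared separately: robust normalized steps [14], layer-wise normalization [15], signed powers of gradients [16], and clipping at an order statistic [17]. What is new here is the optimal power and the tolerance it yields. Our cascade of cancellations is related to Ponzi schemes on non-amenable graphs [18], and to couplings of heavy-tailed marginals whose sums are different constants [19].

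## 3. Our Solution: LPA

The $d$ coordinates are partitioned into $L$ layers, and $x^l$ denotes layer $l$ of $x$. Norms are Euclidean unless marked otherwise. We assume $1\le f<n/2$ and write $\mathcal B$ for the set of $n-f$ benign clients. The map $\mathrm{Top}_k$ keeps the $k$ entries of largest magnitude, with ties broken by index, and sets the rest to zero.

**Definition 1 (Layer-wise server).** Fix $k\in[d]$. The *view* of updates $\Delta_1,\dots,\Delta_n$ is the list of $L$ multisets $\{\mathrm{Top}_k(\Delta_i)^l:i\in[n]\}$. A *layer-wise server* chooses each broadcast model, and its final output, as an arbitrary randomized function of all earlier views.

LASA is such a server. So are the coordinate-wise median, the trimmed mean and sign voting, with $k=d$. LPA also uses $k=d$.

> **Algorithm 1: FL with LPA**
>
> **Require:** power $\alpha\in[0,1]$, margin $\sigma\in(0,1]$, radius $R$, and $f$.
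>
> Set $\theta_0=0$ and $R_0=R$. For $t=0,1,\dots$:
>
> 1. Broadcast $\theta_t$ and receive the view.
> 2. In each layer $l$, let $r_l$ be the $2f$-th largest of the norms $\|\Delta_i^l\|$, and compute
> $$A^l=\sum_{i:\,\Delta_i^l\ne0}\min\{\|\Delta_i^l\|,r_l\}^{\alpha}\,\frac{\Delta_i^l}{\|\Delta_i^l\|},\qquad\text{with }0^0=1.$$
> 3. Set $\eta_t=\sigma R_t/(4\sqrt L)$ and $\theta_{t+1}=\theta_t-\eta_tA/\|A\|$. Do not move if $A=0$.
> 4. Set $R_{t+1}=R_t\sqrt{1-\sigma^2/(8L)}$.

**Layer-wise power map.** At $\alpha=0$, LPA sums unit vectors in each layer. This limits each attacker to one vote, but also gives a full vote to negligible benign entries. At $\alpha=1$, LPA is a clipped sum. Negligible entries stay negligible, but attackers can weigh as much as the largest benign clients. The best power is essentially the smallest one under which every benign update still helps.

**Definition 2 (Critical exponent).** For $\alpha\in[0,1]$, let
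$$\Phi(\alpha)=\inf_{0<y<1}\Big[\arctan y^{-\alpha/2}+\arctan y^{1-\alpha/2}\Big].\tag{1}$$
For $\varphi\in[45^\circ,90^\circ)$, let $\alpha^*(\varphi)=\Phi^{-1}(\varphi)$.

To see that the inverse exists, substitute $y=e^{-2t}$ to obtain
$$\cot\Phi(\alpha)=\sup_{t>0}\frac{\sinh((1-\alpha)t)}{\cosh t}.$$
The right side is convex in $\alpha$ and at most $1-\alpha$. It equals $1$ at $\alpha=0$ and tends to $1$ as $\alpha\to0$. The supremum is attained for $0<\alpha<1$, which makes the right side strictly decreasing. Hence $\Phi$ increases continuously from $45^\circ$ to $90^\circ$. For example, $\alpha^*(60^\circ)\approx0.26$ and $\alpha^*(75^\circ)\approx0.61$.

## 4. Robustness and Resilience Analysis of LPA

A *federation* consists of update maps $\Delta_i:\mathbb R^d\to\mathbb R^d$, a benign set $\mathcal B$, and a target $\theta^*$ with $\|\theta^*\|\le R$. Fix $\varphi\in(0,90^\circ)$ and $\rho\in[1,\infty]$. The federation is *$(\varphi,\rho)$-aligned* if the following hold at every $\theta\ne\theta^*$.

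**Assumption 1 (Direction).** For $i\in\mathcal B$, the update $\Delta_i(\theta)$ is nonzero and $\angle(\Delta_i(\theta),\theta-\theta^*)\le\varphi$.

**Assumption 2 (Magnitude).** For $i,j\in\mathcal B$, we have $\|\Delta_i(\theta)\|\le\rho\|\Delta_j(\theta)\|$.

Assumption 1 holds whenever local training multiplies the distance to $\theta^*$ by at most $\sin\varphi$. It also holds for gradients of smooth strongly convex losses with common minimizer $\theta^*$ and individual condition numbers at most
$$\chi_\varphi=\frac{1+\sin\varphi}{1-\sin\varphi}.$$
The angle $45^\circ$ corresponds to a condition number of only $3+2\sqrt2\approx5.83$. Assumption 2 allows clients to differ in loss scale or local learning rate.

### 4.1 Robustness analysis of LPA

We measure progress by
$$V(u)=\frac1{3-\alpha}\sum_l\|u^l\|^{3-\alpha},\qquad \nabla V(u)^l=\|u^l\|^{1-\alpha}u^l.$$
The exponent $3-\alpha$ reduces the analysis to a scalar moment problem, however the error is spread over the layers.

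**Lemma 1 (Robustness of LPA).** Under Assumptions 1 and 2, suppose that one of the following holds.

- **(a)** $\alpha=0$ and $\sigma:=\cos2\varphi-\frac f{n-f}>0$.
- **(b)** $\alpha>0$, $\ \sigma:=\frac14(\cos\varphi-\cos\Phi(\alpha))>0$, and $\frac f{n-f}\le\frac{\sigma^2}2\rho^{-\alpha}$.

Then, for $u=\theta-\theta^*\ne0$, the aggregate $A$ is nonzero and
$$\Big\langle\nabla V(u),\frac A{\|A\|}\Big\rangle\ge\frac{\sigma}{2\sqrt L}\|u\|^{2-\alpha}.$$

*Proof.* See Appendix 7.3. ∎

### 4.2 Resilience analysis of FL with LPA

**Theorem 1 (Resilience of LPA).** Under the conditions of Lemma 1,
$$\|\theta_T-\theta^*\|\le L^{1/6}R\Big(1-\frac{\sigma^2}{8L}\Big)^{T/2}.$$

*Proof.* See Appendix 7.4. ∎

*Remark.* **(1) Rate.** The number of rounds is nearly linear in $L$ and does not depend on the layer sizes. **(2) Changing clients.** The proof treats each round separately, so the update maps and the malicious set may change between rounds. **(3) Model-wise baseline.** Treat the whole model as one layer and take $\alpha=0$. Then $\langle u,A\rangle\ge((n-f)\cos\varphi-f)\|u\|$, and the same proof gives convergence whenever $f/(n-f)<\cos\varphi$.

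## 5. Optimality of LPA

Call two federations *indistinguishable* if their targets are $a$ and $-a$ with $\|a\|=R$, and their views coincide at every $\theta$. A layer-wise server has the same output distribution on both. On one of them its error is at least $R$ with probability at least $1/2$, after any number of rounds.

**Theorem 2 (The threshold is $\cos2\varphi$).** For every $\varphi$ and $\delta>0$ there is a constant $C$ with the following property. Let $L\ge C$, let the layer sizes and $k$ be arbitrary, and suppose that one of the following holds.

- **(i)** $\varphi\le45^\circ$, $\ \frac{f-1}{n-f}\ge\cos2\varphi+\delta$, and $\rho\ge C$.
- **(ii)** $\varphi>45^\circ$, $\ f\ge1$, and $\rho\ge(n/f)^C$.

Then there are two indistinguishable $(\varphi,\rho)$-aligned federations.

**Theorem 3 (The exponent is $\alpha^*$).** For every $\varphi>45^\circ$ and $0<\alpha<\alpha^*(\varphi)$ there is a constant $C$ with the following property. Let $L\ge C$, let the layer sizes and $k$ be arbitrary, and let $f/n\ge C\rho^{-\alpha}$. For every layer-wise server using at most $e^{L/C}$ rounds, there is a $(\varphi,\rho)$-aligned federation on which its error is at least $R/2$ with probability at least $1/2$.

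*Proof.* See Appendices 7.5 and 7.6. ∎

*Remark.* **(1) Tightness.** Theorem 2(i) matches case (a) of Theorem 1 up to one client and the slack $\delta$. Theorem 3 matches case (b), which permits every $\alpha>\alpha^*(\varphi)$ up to $1$. The constants do not depend on $n$, $d$ or $k$, and we have not optimized them. **(2) Sparsification.** LPA does not sparsify, while the lower bounds hold for all $k$. Thus Top-$k$ does not raise these limits. Normalizing each update before splitting it does. This is consistent with the one-step bound in [1], whose error scales with assumed bounds on the update norms.

The update maps in Theorems 2 and 3 need not be gradients. The remaining results include actual loss functions. Call a memoryless rule *odd* if each output layer depends only on that layer's multiset and is negated when the multiset is negated. Examples are the median, the trimmed mean, and LASA with degenerate cases resolved symmetrically.

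**Corollary 1 (Quadratic losses).** Assume the conditions on $\varphi,L,f,\rho$ in Theorem 2 or Theorem 3, with $C$ enlarged, and let $k\ge C$. There is a $(\varphi,\rho)$-aligned federation with $\|\theta^*\|=R$ on which every odd rule outputs zero at $\theta=0$, so training never moves. Its benign updates are gradients of strongly convex quadratics with minimizer $\theta^*$ and condition numbers at most $\chi_\varphi$.

**Theorem 4 (Two layers and one attacker).** Let $f=1$, $k=d$ and $\rho=\infty$.

- **(i)** If $L\ge2$ and $\cos^2\varphi<1/3$, there are two indistinguishable $(\varphi,\infty)$-aligned federations.
- **(ii)** If $d=L=2$, this holds for every $\varphi>45^\circ$. The benign updates can be taken to be subgradients of fixed convex losses, each uniquely minimized at the target.

*Proof.* See Appendices 7.7 and 7.8. ∎

## 6. Conclusion

For aligned clients and many layers, splitting updates into unlinked layers has a precise cost. Below $45^\circ$, the guarantee $\cos\varphi$ of whole-update normalization becomes $\cos2\varphi$. Above $45^\circ$, the tolerance of efficient servers decays as an explicit power of the norm ratio. LPA attains these limits, and Top-$k$ sparsification does not move them. The results are worst-case and theoretical. The exact tolerance for small $L$ remains open, as does the tolerance of servers with memory when all updates must be gradients of smooth losses.

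## 7. Appendix

### 7.1 Attack and defense models

**Attack model.** Malicious clients know the benign updates and may send arbitrary vectors. In every lower bound, the malicious set is fixed and all updates are deterministic functions of the broadcast model.

**Defense goal.** The server knows $n,f,\varphi,\rho,R$ and must approximate $\theta^*$. The assumptions are invariant under scaling, so each lower bound is proved for one convenient value of $R$.

### 7.2 Proof preliminaries

Write $x^{\langle\alpha\rangle}=\operatorname{sgn}(x)|x|^\alpha$, with $0^{\langle\alpha\rangle}=0$.

**Lemma 2 (Moment inequality).** Let $X$ be finitely supported, with $\mathbb EX\ge\cos\varphi$ and $\mathbb EX^2\le1$. Then $\mathbb EX^{\langle0\rangle}\ge\cos2\varphi$. If $\alpha>0$ and $\Phi(\alpha)>\varphi$, then $\mathbb EX^{\langle\alpha\rangle}\ge\frac12(\cos\varphi-\cos\Phi(\alpha))$.

*Proof.* Cauchy–Schwarz gives $\Pr(X>0)\ge\cos^2\varphi$, which proves the first claim.

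For the second, write $\Phi=\Phi(\alpha)$. We first show that every finitely supported $Z$ satisfies
$$\mathbb EZ^{\langle\alpha\rangle}=0\quad\Longrightarrow\quad\mathbb EZ\le\cos\Phi\,\sqrt{\mathbb EZ^2}.\tag{2}$$
Suppose $Z$ takes two values, scaled to be $1$ and $-y$. Then $\Pr(Z=1)=1/(1+y^{-\alpha})$, and
$$\frac{\mathbb EZ}{\sqrt{\mathbb EZ^2}}=\frac{1-y^{1-\alpha}}{\sqrt{(1+y^{-\alpha})(1+y^{2-\alpha})}}.$$
This is nonpositive for $y\ge1$. For $y<1$ it is the cosine of the bracket in (1). So (2) holds in this case. In general, the centered law of $Z^{\langle\alpha\rangle}$ is a mixture of centered two-point laws and a point mass at zero. Concavity of the square root then gives (2).

Let $b=\mathbb EX^{\langle\alpha\rangle}$. Let $Z$ equal $X$ with probability $1/(1+|b|)$, and $-\operatorname{sgn}b$ otherwise. Then $\mathbb EZ^{\langle\alpha\rangle}=0$ and $\mathbb EZ^2\le1$, so (2) yields
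$$\cos\varphi-b\le(1+|b|)\cos\Phi.$$
This is impossible for $b\le0$. Hence $b\ge(\cos\varphi-\cos\Phi)/(1+\cos\Phi)$. ∎

For the lower bounds, let clients $1,\dots,f$ be malicious. Fix $p\in(0,1)$ with
$$2p-1\le\frac{f-1}{n-f}.\tag{3}$$
We pair clients by systematic sampling [20]. Draw a *phase* $U$ uniformly from $[0,1)$. Benign client $f+j$ is a *closer* if $\lfloor pj+U\rfloor>\lfloor p(j-1)+U\rfloor$. All other clients, including the malicious ones, are *openers*. Match the $r$-th closer with the $r$-th opener. A given benign client is an opener exactly when $U$ lies in a certain arc of length $1-p$ in $\mathbb R/\mathbb Z$.

**Lemma 3 (Pairing).** Every closer is matched with an earlier opener. Moreover, fix $y\in(0,1)$ and suppose that one of the following holds.

- **(a)** $p>1/2$, and (3) holds with slack at least $\delta'>0$.
- **(b)** $p<1/2$. In this case define $\alpha>0$ by $y^\alpha=p/(1-p)$.

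Then there are positive weights $(w_i)_{i\in\mathcal B}$ such that
$$1/\Lambda\le w_{i'}/w_i\le y$$
whenever a benign opener $i$ is matched with a closer $i'$. The ratio $\max w/\min w$ is at most $\Lambda$ in case (a), and at most $\Lambda(n/f)^{1/\alpha}$ in case (b). The constant $\Lambda\ge1$ depends only on $p$, $y$ and $\delta'$.

*Proof.* By (3), $pj\le(j+f-1)/2\le\lfloor(j+f)/2\rfloor$ for $j\le n-f$. The first $f+j$ clients contain $\lfloor pj+U\rfloor$ closers, which is therefore at most half of them. This proves the first claim.

Let $i=f+j$ be matched with $i'=f+j'$. Their common rank is $r=f+j-\lfloor pj+U\rfloor\le i$, and $j'$ is the first index with $pj'+U\ge r$. Thus
$$pj'>(1-p)j+f-2,\qquad i<i'\le2i/p.\tag{4}$$

(a) By (4), $p(j'-j)>\delta'(n-f)-1$. Since also $j'-j\ge1$, we get $i'-i\ge\delta'(n-f)/2$. Take $w_i=y^{2i/(\delta'(n-f))}$ and $\Lambda=y^{-2/\delta'}$.

(b) Let $J=\lceil2/(1-2p)\rceil$. By (4), $pi'>(1-p)i-2$, and hence $i'-J\ge y^{-\alpha}(i-J)$. Take
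$$w_i=y^{\min(i,J+1)}\max(i-J,1)^{-1/\alpha}.$$
Both factors are nonincreasing in $i$. The first gives $w_{i'}/w_i\le y$ when $i\le J$, and the second gives it when $i>J$. For any indices $i<i'$,
$$w_i/w_{i'}\le y^{-J}\big((J+1)i'/i\big)^{1/\alpha}.$$
With (4), this proves the remaining bounds. ∎

The next lemma turns pairings into identical views. Fix weights from Lemma 3 and $\xi\in(0,1)$. Call the
$$h=\Big\lfloor\frac{\xi^2Lk}{8\Lambda^2d}\Big\rfloor\tag{5}$$
smallest layers *hidden*, number them $1,\dots,h$, and assume $h\ge1$.

Let $x_+,x_-\in\mathbb R^d$ have norms at most $m>0$. A hidden layer is *light* if $\|x_+^l\|^2$ and $\|x_-^l\|^2$ are both at most $2m^2/(\xi^2h)$. At most $\xi^2h$ hidden layers are not light. For $s\in\{+,-\}^h$, let $x(s)$ equal $x_{s_l}^l$ on each light layer $l$, and $x_+$ elsewhere.

**Lemma 4 (Camouflage).** Fix $\omega,K>0$ and draw independent phases $U=(U_1,\dots,U_h)$. There are updates $\Delta_i(s,U)$ whose view does not depend on $s$ and which have the following property. If $\|x(s)\|\ge\omega m$ and $\|x(-s)\|\le K\|x(s)\|$, then, except with probability at most $\varepsilon_h=2\lceil1/\xi\rceil e^{-\xi^4h/2}$, every benign $i$ satisfies
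$$\angle(\Delta_i,x(s))\le\arccos\sqrt p+\arctan\Big(yK\sqrt{\tfrac{1-p}p}\Big)+o(1),\tag{6}$$
$$\sqrt p-o(1)\le\frac{\|\Delta_i\|}{w_i\|x(s)\|}\le1+yK+o(1).\tag{7}$$
The terms $o(1)$ vanish as $\xi\to0$, at a rate depending only on $p,y,\omega,K$.

*Proof.* **Construction.** Let $\tau=2m/\sqrt k$. For a layer vector $z$, obtain $[z]$ by raising every entry of magnitude below $\Lambda\tau$ to magnitude $\Lambda\tau$. Signs are kept, and zeros become positive. The hidden layers have $d'\le hd/L\le\xi^2k/(8\Lambda^2)$ coordinates. Padding all of them changes a vector by at most $\Lambda\tau\sqrt{d'}\le\xi m$.

Define the updates layer by layer.

- In a layer that is not hidden, benign client $i$ sends $w_ix_+^l$.
- In a hidden layer that is not light, it sends $w_i[x_+^l]$.
- In a light layer $l$, use the matching given by $U_l$. In each pair, the closer $i'$ sends $w_{i'}[x^l_{s_l}]$ and the opener sends $w_{i'}[x^l_{-s_l}]$. An unmatched benign client $i$ sends $w_i[0]$.
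- Malicious clients send zero in all remaining cases.

**The view.** A malicious update has at most $d'\le k$ nonzero entries, so $\mathrm{Top}_k$ preserves it. Every hidden entry of benign client $i$ has magnitude at least $w_i\tau$, by Lemma 3. At most $k/4$ of its other entries are that large, and $d'+k/4\le k$. So $\mathrm{Top}_k$ keeps all hidden entries, together with $k-d'$ other entries that do not depend on $s$. In a light layer, each pair contributes $\{w_{i'}[x_+^l],w_{i'}[x_-^l]\}$ whatever $s_l$ is. Hence the view does not depend on $s$.

**The angles.** Write $v=x(s)$ and $v'=x(-s)$. Both have squared norm at most $2m^2$. Let $O_i$ be the set of light layers in which $i$ is an opener, and let subscripts denote restriction to a set of layers.

There is a fixed family of $\lceil1/\xi\rceil$ arcs, each of length at most $1-p+\xi$, such that every arc of length $1-p$ lies in one of them. For each of these arcs, apply Hoeffding's inequality to the sum of $\|v^l\|^2$ over the light layers whose phase lies in the arc. The squared ranges sum to at most $4m^4/(\xi^2h)$. So the sum exceeds its mean by $\xi m^2$ with probability at most $e^{-\xi^4h/2}$. The same holds for $v'$. Thus, except with probability $\varepsilon_h$, all benign $i$ satisfy
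$$\|v_{O_i}\|^2\le(1-p)\|v\|^2+3\xi m^2,\qquad\|v'_{O_i}\|^2\le(1-p)\|v'\|^2+3\xi m^2.\tag{8}$$

Up to a padding error of norm at most $\xi m$, we have $\Delta_i/w_i=v_{O_i^c}+z_i$. Here $z_i$ is supported on $O_i$ and $\|z_i\|\le y\|v'_{O_i}\|$. The triangle inequality for angles gives
$$\angle(v_{O_i^c}+z_i,\,v)\le\arcsin\frac{\|v_{O_i}\|}{\|v\|}+\arctan\frac{\|z_i\|}{\|v_{O_i^c}\|}.$$
Substituting (8) and $m\le\|v\|/\omega$ proves (6). The same orthogonal decomposition proves (7). ∎

When $k/d$ is tiny, (5) gives too few hidden layers. In that case sparsification alone hides the target.

**Lemma 5 (Heavy sparsification).** Let $\omega=\frac16\sin\varphi$. If $k\le\omega^4d$, there are two indistinguishable $(\varphi,1)$-aligned federations.

*Proof.* Let $a=(1,\dots,1)$. At a given $\theta$, name the two vectors $\theta\mp a$ as $u,u'$ so that $\|u\|\le\|u'\|=:m$. Then $m\ge\sqrt d$.

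Let $v=u$ if $\|u\|\ge\omega m$. Otherwise let $v$ have norm $\omega m$ and the direction of $u$, chosen arbitrarily if $u=0$. Put $v'=v+u'-u$. Then $\|v'-u'\|\le\omega m$ and $|v'_j-v_j|=2$ for all $j$.

Let $\mathcal K$ index the $k$ entries of $v$ of largest magnitude. On $\mathcal K$, all clients in both federations send $v_j$ with its magnitude increased by $3$. Off $\mathcal K$, they send $v$ in the federation whose error is $u$, and $v'$ in the other. In both cases $\mathrm{Top}_k$ keeps exactly $\mathcal K$, so the views agree.

The first update is within $3\sqrt k\le3\omega\|v\|$ of $v$. The second is within $\omega m+5\sqrt k\le6\omega m$ of $u'$. Both angles are therefore at most $\varphi$. ∎

### 7.3 Proof of Lemma 1

Let $\psi(\Delta)$ have layers $\Delta^l\|\Delta^l\|^{\alpha-1}$, with zero layers mapped to zero.

**One benign client.** Scale so that $\|u\|=\|\Delta_i\|=1$. For each layer with $u^l\ne0$, let $c_l$ be the cosine between $u^l$ and $\Delta_i^l$, taken as $0$ if $\Delta_i^l=0$. Let $X$ take the values $\pm\|\Delta_i^l\|/\|u^l\|$ with probabilities $\|u^l\|^2(1\pm c_l)/2$. Then
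$$\mathbb EX=\langle u,\Delta_i\rangle\ge\cos\varphi,\qquad\mathbb EX^2\le1,\qquad\mathbb EX^{\langle\alpha\rangle}=\langle\nabla V(u),\psi(\Delta_i)\rangle.$$
Apply Lemma 2, undo the scaling and sum over $\mathcal B$. With $S=\sum_{i\in\mathcal B}\|\Delta_i\|^\alpha$, this gives
$$\Big\langle\nabla V(u),\sum_{i\in\mathcal B}\psi(\Delta_i)\Big\rangle\ge\mu S\|u\|^{2-\alpha},\tag{9}$$
where $\mu=\cos2\varphi$ in case (a) and $\mu=2\sigma$ in case (b). It remains to control $E=A-\sum_{i\in\mathcal B}\psi(\Delta_i)$.

**Case (a).** Here $S=n-f$ and $\|E^l\|\le f$. So $|\langle\nabla V(u),E\rangle|\le f\|u\|^2$. Also $\|A^l\|\le n\le2S$.

**Case (b).** In layer $l$, at least $f$ benign norms are at least $r_l$, and fewer than $2f$ exceed it. Choose a set $Q\subseteq\mathcal B$ with $f\le|Q|\le2f$ whose norms are all at least $r_l$ and which contains every benign client whose norm exceeds $r_l$. Then
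$$\|E^l\|\le fr_l^\alpha+\sum_{i\in Q}\big(\|\Delta_i^l\|^\alpha-r_l^\alpha\big)\le\sum_{i\in Q}\|\Delta_i^l\|^\alpha.$$
In particular $\|A^l\|\le2S$. Hölder's inequality, first over $Q$ and then over layers, gives
$$|\langle\nabla V(u),E\rangle|\le(2f)^{1-\alpha/2}\|u\|^{2-\alpha}\Big(\sum_{i\in\mathcal B}\|\Delta_i\|^2\Big)^{\alpha/2}.$$
Let $M$ be the largest benign norm. Then $\sum_{\mathcal B}\|\Delta_i\|^2\le M^{2-\alpha}S$, and Assumption 2 gives $M^\alpha\le\rho^\alpha S/(n-f)$. Therefore
$$|\langle\nabla V(u),E\rangle|\le\Big(\frac{2f\rho^\alpha}{n-f}\Big)^{1-\alpha/2}S\|u\|^{2-\alpha}\le\sigma S\|u\|^{2-\alpha}.$$

In both cases, (9) yields $\langle\nabla V(u),A\rangle\ge\sigma S\|u\|^{2-\alpha}$, while $\|A\|\le2S\sqrt L$. ∎

### 7.4 Proof of Theorem 1

Let $q=3-\alpha\in[2,3]$ and $N(u)=(\sum_l\|u^l\|^q)^{1/q}$. Then $N(u)\le\|u\|\le L^{1/6}N(u)$. The function $N^2$ is continuously differentiable. Away from the origin,
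$$\nabla N^2=2N^{2-q}\nabla V,\qquad\nabla^2N^2\preceq2N^{2-q}\nabla^2V\preceq2(q-1)I\preceq4I.$$
Write $u_t=\theta_t-\theta^*$ and $N_t=N(u_t)$. For $u_t\ne0$ we have $N_t^{\alpha-1}\|u_t\|^{2-\alpha}\ge N_t$. Lemma 1 therefore gives
$$N_{t+1}^2\le N_t^2-\frac{\sigma\eta_t}{\sqrt L}N_t+2\eta_t^2.$$
This also holds for $u_t=0$, since the step has length at most $\eta_t$.

Suppose $N_t\le R_t$. The right side is convex in $N_t$. It equals $R_{t+1}^2$ at $N_t=R_t$, and it equals $\sigma^2R_t^2/(8L)\le R_{t+1}^2$ at $N_t=0$. Hence $N_{t+1}\le R_{t+1}$. Since $N_0\le R$, induction completes the proof. ∎

### 7.5 Proof of Theorem 2

By Lemma 5, we may assume $k/d>(\frac16\sin\varphi)^4$.

**Parameters.** In case (i), take $p=\cos^2\varphi+\delta/4$. The hypothesis forces $p<1$, and Lemma 3(a) applies with $\delta'=\delta/2$. In case (ii), fix $p\in(\cos^2\varphi,1/2)$ and use Lemma 3(b). In both cases $\arccos\sqrt p<\varphi$.

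Choose $\omega<1/4$, set $K=2/\omega$, and then choose $y\le1/K$, so that
$$\arccos\sqrt p+\arctan\Big(yK\sqrt{\tfrac{1-p}p}\Big)+\arcsin2\omega<\varphi.$$
Next choose $\xi\le\omega/2$ so small that the $o(1)$ in (6) fits in the remaining gap and those in (7) are at most $\sqrt p/2$. By (5), $h\ge cL-1$ for a constant $c=c(\varphi,\delta)>0$. Thus $2\varepsilon_h<1$ when $C$ is large.

**The two federations.** Fix a coordinate vector $e_l$ in each hidden layer and let $a=\sum_{l\le h}e_l$. At a given $\theta$, name $\theta\mp a$ as $u,u'$ with $\|u\|\le\|u'\|=:m$, so that $m\ge\sqrt h$.

Set $x_-=u'$. Set $x_+=u$ if $\|u\|\ge\omega m$, and otherwise stretch $u$ to norm $\omega m$ as in Lemma 5. Let $s_+$ and $s_-$ be the two constant sign vectors. The federation whose error is $u$ uses the updates $\Delta_i(s_+,U)$, and the other uses $\Delta_i(s_-,U)$.

The vector $x(s_+)=x_+$ has the direction of $u$. The vector $x(s_-)$ differs from $u'$ only outside the light layers, so
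$$\|x(s_-)-u'\|\le\|x_+-u\|+2\xi\sqrt h\le2\omega m.$$
Both vectors have norms in $[\omega m,2m]$, so Lemma 4 applies to both. Since $2\varepsilon_h<1$, some $U=U(\theta)$ satisfies (6) and (7) for both.

With this choice, Assumption 1 holds in both federations and their views coincide. By (7), the norm ratio is at most a constant times $\max w/\min w$. Lemma 3 bounds this by $C$ in case (i). Since $n/f>2$, it bounds it by $(n/f)^C$ in case (ii). ∎

### 7.6 Proof of Theorem 3

Again Lemma 5 lets us assume $k/d>(\frac16\sin\varphi)^4$.

**Parameters.** Since $\Phi(\alpha)<\varphi$, some $y\in(0,1)$ makes the bracket in (1) smaller than $\varphi$. Let $p=1/(1+y^{-\alpha})<1/2$ and use Lemma 3(b). At $K=1$, the main terms of (6) equal that bracket. Fix $K>1$ for which their sum is still below $\varphi$, and let $\omega=1/2$. The constant $\xi$ is taken sufficiently small below, and again $h\ge cL-1$.

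**A random target.** Let $s$ be uniform and $\theta^*(s)=\sum_{l\le h}s_le_l$, so $R=\sqrt h$. Fix $\theta$. With $a=\sum_{l\le h}e_l$, set $x_\pm=\theta\mp a$ and $m=\|\theta\|+\sqrt h$. These do not depend on $s$, and
$$\|x(\pm s)-(\theta\mp\theta^*(s))\|\le2\xi\sqrt h\le2\xi m.$$
By Hoeffding's inequality, $|\langle\theta,\theta^*(s)\rangle|\le\xi\|\theta\|\sqrt h$ except with probability $2e^{-\xi^2h/2}$. On this event, both values $\|\theta\mp\theta^*(s)\|^2$ lie within $2\xi m^2$ of $\|\theta\|^2+h\ge m^2/2$. For small $\xi$, the norm conditions of Lemma 4 follow.

Then (6) gives Assumption 1 at $\theta$. By (7) and Lemma 3(b), the norm ratio is at most a constant times $(n/f)^{1/\alpha}$, which is at most $\rho$ when $C$ is large.

By averaging, we can fix $U(\theta)$ so that the updates $\Delta_i(s,U(\theta))$ satisfy both assumptions for all but a fraction $\varepsilon'=\varepsilon_h+2e^{-\xi^2h/2}$ of the vectors $s$. The federation for $s$ uses these updates at every $\theta$ where they satisfy the assumptions. Elsewhere, all its clients send $\theta-\theta^*(s)$. Each such federation is $(\varphi,\rho)$-aligned.

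**Coupling.** Run the server for $T$ rounds on the views of $\Delta_i(s,U(\theta))$. These do not depend on $s$, so the queries and the output $\hat\theta$ are independent of $s$. By a union bound, this run agrees with the real run except with probability $T\varepsilon'$.

If $\|\hat\theta-\theta^*(s)\|<R/2$, then $\hat\theta\ne0$ and $\langle\hat\theta,\theta^*(s)\rangle\ge\frac{\sqrt3}2\|\hat\theta\|\sqrt h$. By Hoeffding's inequality, this has probability at most $e^{-3h/8}$. The server therefore succeeds with probability at most $T\varepsilon'+e^{-3h/8}$. This is at most $1/2$ when $L\ge C$, $T\le e^{L/C}$ and $C$ is large. The same bound holds for some fixed $s$. ∎

### 7.7 Proof of Corollary 1

Take $p$, $y$, $\xi$ and the weights from the relevant proof above. Use $h=\min(L,k)$ hidden layers, with $\theta^*=a=\sum_{l\le h}e_l$, $x_\pm=\mp a$ and $m=\sqrt h$. All hidden layers are light. At $\theta=0$, use the updates of Lemma 4 for $s_+$, without padding.

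The proof of (6) and (7) is unchanged, so for large $C$ some phase vector satisfies both. Each update has at most $h\le k$ nonzero entries, so $\mathrm{Top}_k$ preserves it. Each layer's multiset consists of opposite pairs and zeros. Every odd rule therefore outputs zero.

It remains to realize the benign updates as gradients. Let $u=-a$ and $\varphi_i=\angle(\Delta_i,u)\le\varphi$. Choose $\nu_i>0$ with $\|\Delta_i/\nu_i-u\|=\|u\|\sin\varphi_i$. There is a symmetric orthogonal matrix $Q_i$ with $\Delta_i/\nu_i-u=(\sin\varphi_i)Q_iu$, namely a Householder reflection or the identity. Set
$$H_i=\nu_i\big(I+(\sin\varphi_i)Q_i\big).$$
The loss $\frac12(\theta-a)^\top H_i(\theta-a)$ has gradient $\Delta_i$ at $0$ and condition number at most $\chi_\varphi$. Since $\|H_i/\nu_i-I\|_{\rm op}\le\sin\varphi$, Assumption 1 holds everywhere. The norm ratio at any $\theta\ne a$ is at most $\chi_\varphi^2$ times its value at $0$, and this factor is absorbed into $C$. ∎

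### 7.8 Proof of Theorem 4

Group the layers into two nonempty halves, and let $a$ have norm $1/2$ in each half. Write $u=\theta-a$ and $u'=\theta+a$. Suppose that, for some $\varphi_0<\varphi$, we can find at every $\theta$ unit vectors $e,e'$ with two properties:

- $e$ is within $\varphi_0$ of $u$, and $e'$ is within $\varphi_0$ of $u'$. A zero vector imposes no constraint.
- Either $e=e'$, or they are supported on different halves.

Choose $\lambda\in(0,1)$ with $\varphi_0+\arctan\lambda\le\varphi$. For target $a$, benign client $i\in\{1,\dots,n-1\}$ sends $\lambda^ie+\lambda^{i+1}e'$, and the attacker sends $\lambda^ne+\lambda e'$. For target $-a$, exchange $e$ and $e'$. Assumption 1 holds in both federations.

If $e=e'$, the two federations send identical updates. Otherwise, in both federations, one half shows the multiset $\{\lambda^ie\}_{i=1}^n$ and the other shows $\{\lambda^ie'\}_{i=1}^n$. So the views coincide. It remains to find $e$ and $e'$.

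**(i)** Let $\cos^2\varphi_0=1/3$. If $u$ or $u'$ is zero, take $e=e'$ along the other. If $\angle(u,u')\le2\varphi_0$, take $e=e'$ along their bisector. Otherwise
$$\sqrt2=\|u-u'\|>(\|u\|+\|u'\|)\sin\varphi_0,$$
so $\|u\|+\|u'\|<\sqrt3$.

Call a half *good* for a vector if it carries at least a third of that vector's squared norm. Each of $u,u'$ has a good half. On either half, the restrictions of $u$ and $u'$ have norms summing to at least $1>(\|u\|+\|u'\|)/\sqrt3$. So each half is good for at least one of the two vectors. We can therefore assign distinct good halves to $u$ and $u'$. Let $e,e'$ be the normalized restrictions.

**(ii)** Let $a=(\frac12,\frac12)$ and $\varphi_0=45^\circ$. Take $e$ and $e'$ to be signed coordinate vectors that are subgradients of $\|\cdot\|_\infty$ at $u$ and at $u'=u+(1,1)$. They satisfy the angle condition.

The second property can fail only if $e=-e'$, say on the first coordinate. In that case $|u_2|\le-u_1$ and $|u_2+1|\le u_1+1$, which forces $u_1=u_2$. We may then take $e'$ on the second coordinate instead.

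For target $a$, the update of benign client $i$ is a subgradient of the convex loss
$$\mathcal L_i(\theta)=\lambda^i\big(\|\theta-a\|_\infty+\lambda\|\theta+a\|_\infty\big).$$
Since $\lambda<1$, its unique minimizer is $a$. Exchanging $a$ and $-a$ gives the losses of the other federation. ∎
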